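# Computing with replenishment: the regret of greedy and tie-accepting dual-price policies is undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A platform receives i.i.d. requests for multi-unit bundles of services, serves each in full or not at all, and is replenished at every timestep. The simplest policies accept a request whenever it is in stock (Greedy), or whenever it is in stock and its reward covers its cost at fixed or learned dual prices. On which instances do they have sub-linear regret? We prove that no algorithm can tell. It is undecidable whether Greedy and tie-accepting dual-price learning have bounded regret, or whether they and all deterministic fixed-price policies have linear regret. This holds with 108 request types, zero initial inventory, constant replenishment and a reward of one per unit sold, when the number of services is part of the input. For every $\varepsilon\in(0,1/2)$, we also construct one fixed platform on which it is undecidable, given the initial inventory, whether Greedy's long-run share of the offline revenue is at least $1-\varepsilon$ or at most $\varepsilon$. For some initial inventory that share has no limit.

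**KEYWORDS**

Online resource allocation, replenishment, dual prices, regret, undecidability

## 1. Introduction

A dual-price policy applies two tests to a request. The reward must cover the price of the required services, and those services must be in stock. Without replenishment the second test is easy to analyse, because each service runs out at most once. With replenishment, services run out and return indefinitely.

Hu, Wu, Li, and Yang (2024) study this setting for multi-item, multi-unit requests that cannot be partly fulfilled. They propose Dual-Price based Online Learning (DPOL) and state an $O(\sqrt T)$ regret bound under a complementarity assumption. Their experiments raise two questions. The observed regret is linear, which they tentatively attribute to deterministic rewards (their Remark 2). Also, Greedy beats DPOL on some instances and loses on others (their Table 2).

Deterministic rewards do cause trouble, because DPOL rejects a request whose reward equals its dual cost. Suppose there is no initial stock, one unit arrives per timestep, and every request offers reward 2 for two units. The learned price is always 1, so DPOL sells nothing. The obvious repair is to accept ties and let the inventory ration them, as classical bid-price control does. We call this policy DPOL$^{\ge}$.

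One would like a criterion that says when DPOL$^{\ge}$, Greedy or some fixed price has sub-linear regret. We show that no computable criterion exists, because the in-stock test can carry out an arbitrary computation. Our contributions are as follows.

(1) **Regret is undecidable (Theorem 1).** No algorithm separates the instances on which Greedy and DPOL$^{\ge}$ have bounded regret from those on which they, and every policy admitting a fixed set of request types, have linear regret. The instances have 108 request types, arbitrarily many services, no initial inventory, constant replenishment and per-unit rewards.

(2) **The comparison of DPOL with Greedy is undecidable (Corollary 1).** With 110 request types, no algorithm decides whether the original DPOL beats Greedy by a margin linear in the horizon.

(3) **Greedy's long-run revenue cannot be approximated and need not exist (Theorem 2).** For each $\varepsilon\in(0,1/2)$ there is a single platform on which the initial inventory determines, undecidably, whether Greedy's share of the offline revenue is asymptotically at least $1-\varepsilon$ or at most $\varepsilon$. The share can also oscillate between these levels forever.

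These results concern the evaluation of simple policies. A policy that controls the acceptance rate of each type has bounded regret on every instance in Theorem 1.

**Outline** Section 2 discusses related work and Section 3 defines the model. Section 4 gives the construction and the main theorem. Section 5 treats performance comparisons, and Section 6 concludes. Auxiliary results and most proofs are in the appendices.

## 2. Literature Review

### 2.1. *Dual prices in online resource allocation*

Talluri and van Ryzin (1998) and Jasin and Kumar (2013) analyse bid-price controls for a fixed inventory. Li and Ye (2022) learn the prices online, and DPOL builds on their method. For finitely many request types, Vera and Banerjee (2021) obtain bounded regret by re-solving a linear program. On the computational side, Teng and Yang (2026) study the hardness of the optimal policy in online stochastic matching. Our policies are easy to execute, and the difficulty lies in predicting what they earn.

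### 2.2. *Allocation with replenishment*

Yang et al. (2024) and Chiefari, Stradi, and Marchesi (2026) give guarantees for replenishable budgets. Vera et al. (2024) obtain bounded regret under a restriction on restock. Chen et al. (2026) treat unknown i.i.d. replenishment. Their results include $\tilde O(\sqrt T)$ regret for bounded distributions, $O(\log T)$ regret for non-degenerate finite supports, and an $\Omega(\sqrt T)$ lower bound on a degenerate instance. Their policies build reserves to avoid stock-outs, whereas the policies studied here ration demand through stock-outs.

### 2.3. *Undecidability in dynamical systems and queues*

Stability is undecidable for constrained random walks (Gamarnik 2002), priority queueing networks (Gamarnik and Katz 2009), and the Skorokhod problem from a given state (Gamarnik and Katz 2010). These reductions simulate a machine deterministically. The last paper identifies the control of random trajectories over infinite time as an obstacle. Brázdil et al. (2015) conjecture from simulations that long-run averages can fail to exist in probabilistic vector addition systems. Soloveichik et al. (2008) compute with small total error probability in stochastic chemical networks, whose reactions convert one species into another.

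We borrow several ideas. Blondel et al. (2001) used the theorem of Hooper (1966) to prove undecidability of global stability for continuous piecewise affine maps. Our Lemma 4 is a homogeneous, noise-tolerant version of their approach, with the stack encoding of Siegelmann and Sontag (1995). Computation by piecewise constant derivatives appears in Asarin, Maler, and Pnueli (1995). The two alternating registers follow Branicky (1995), the clock is a twisting oscillator (Levant 1993), and the history stack follows Bennett (1973). The passage from fluid to stochastic stability follows Dai (1995).

Two gaps remain for the allocation model.

(1) The regret results above do not evaluate policies that face persistent stock-outs.

(2) The reductions above use priorities, exact zero tests or conversion between resources. Here requests only consume, supply is exogenous, and Greedy accepts every request type at a positive rate. No operation can be switched off.

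## 3. Problem Formulation

### 3.1. *Notations*

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. The indicator is $\mathbb I(\cdot)$, and $\|\cdot\|$ is the maximum norm. For a counting process, $S(s,t]=S(t)-S(s)$. The letter $\kappa$ denotes a positive constant that may change between occurrences.

Implicit constants may depend on the system under discussion and on constants named in a hypothesis. They never depend on time, on the scale parameter $N$, or on the trajectory.

### 3.2. *Problem description*

There are $I$ services and $J$ request types. At each timestep, independently, a request of type $j$ arrives with rational probability $\lambda_j$. With probability $1-\sum_j\lambda_j$ nothing arrives. Type $j$ needs the bundle $\boldsymbol a_j\in\mathbb Z_+^I$ and pays $r_j\in\mathbb Z_+$.

A vector $\boldsymbol b\in\mathbb Z_+^I$ is added to the inventory at the start of every timestep. This is a special case of i.i.d. replenishment, so our negative results apply to that model too. A *platform* consists of $(\boldsymbol a_j,r_j,\lambda_j)_{j\in[J]}$ and $\boldsymbol b$. An *instance* also specifies the initial inventory $\boldsymbol C$.

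### 3.3. *Models*

Let $j(t)$ be the arriving type and $x_t\in\{0,1\}$ the decision. The inventory obeys

$$\boldsymbol X(0)=\boldsymbol C,\qquad \boldsymbol X(t)=\boldsymbol X(t-1)+\boldsymbol b-\boldsymbol a_{j(t)}x_t\ge\boldsymbol 0. \tag{1}$$

A request is *feasible* if $x_t=1$ respects (1). We consider the following policies.

- **Greedy** accepts every feasible request.
- A **fixed-admission policy** accepts the feasible requests whose types lie in a fixed set. This includes every fixed price vector with a fixed accept-or-reject rule for each tied type.
- **DPOL** chooses any minimiser $\boldsymbol p_t\ge\boldsymbol 0$ of
$$(\boldsymbol C+t\boldsymbol b)^\top\boldsymbol p+\sum_jQ_j(t)\,(r_j-\boldsymbol a_j^\top\boldsymbol p)^+, \tag{2}$$
where $Q_j(t)$ counts type $j$ arrivals up to $t$. It accepts a feasible request if $r_{j(t)}>\boldsymbol a_{j(t)}^\top\boldsymbol p_t$.
- **DPOL$^{\ge}$** does the same with $\ge$ in place of $>$.

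### 3.4. *Evaluation metric*

Let $\mathrm{OFF}_T$ be the largest revenue attainable under (1) when the first $T$ arrivals are known in advance. For a policy with revenue $\mathrm{ALG}_T$, put

$$Regret_T=\mathbb E[\mathrm{OFF}_T-\mathrm{ALG}_T],\qquad Share_T=\mathbb E[\mathrm{ALG}_T]/\mathbb E[\mathrm{OFF}_T].$$

Regret is *bounded* if $\sup_TRegret_T<\infty$, and *linear* if $\liminf_TRegret_T/T>0$.

## 4. Computation by Stock-outs

We first show that Greedy can follow any system in a class of switched differential equations. We then build such a system that runs a machine.

Call a function *piecewise linear* (PL) if it is built from rational linear forms by sums, rational multiples, maxima and minima. It is then Lipschitz and positively homogeneous. It is also a difference of two minima of linear forms, by induction using $\min\{f-g,f'-g'\}=\min\{f+g',f'+g\}-(g+g')$.

A *switching system* on $\mathbb R^d$ has $m$ switches. Switch $k$ has a direction $\boldsymbol v_k\in\mathbb Z^d$ and a PL *guard* $F_k$, and $\sum_k\boldsymbol v_k=\boldsymbol 0$. For a non-decreasing tolerance $\eta(t)\ge0$, an *$\eta$-trajectory* is a Lipschitz path satisfying, almost everywhere,

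$$\dot{\boldsymbol y}=\sum_ku_k\boldsymbol v_k,\qquad 
u_k\in\begin{cases}[1/2,1]&\text{if }F_k(\boldsymbol y)>\eta,\\ \{0\}&\text{if }F_k(\boldsymbol y)<-\eta,\\ [0,1]&\text{otherwise,}\end{cases} \tag{3}$$

for some measurable rates $u_k$. An active switch has an imprecise speed, while an inactive switch has speed exactly zero.

### 4.1. *Details of the construction*

Fix a switching system and a rational $\theta\in(0,1/4]$. Choose an integer $\varrho\ge1$, integer vectors $\boldsymbol\ell_i$, and pairwise disjoint non-empty index sets $I_k^\pm$ such that

$$\varrho F_k(\boldsymbol y)=\min_{i\in I_k^+}\boldsymbol\ell_i^\top\boldsymbol y-\min_{i\in I_k^-}\boldsymbol\ell_i^\top\boldsymbol y .$$

Each index is a service, and $I_k^+\cup I_k^-$ is called *pool $k$*. For every service $i$ in any pool and every switch $k$, put $w_{ik}=\mathbb I(i\in I_k^-)-\boldsymbol\ell_i^\top\boldsymbol v_k$. Define

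$$\bar w=1+\max|w_{ik}|,\quad G=10m,\quad b_0=2G\bar w,\quad \bar b=b_0+1,\quad D=2G\bar b .$$

Let $K\ge2D^2/\theta$ be a multiple of $G$, and put $q=\theta/(8K^2)$.

A service $i$ in pool $k$ receives $b_i=b_0+\mathbb I(i\in I_k^-)$ units per timestep. Each switch also has a *buffer* service, which receives one unit per timestep. Table 1 lists the request types. Their probabilities sum to less than $1/2$.

**Table 1.** The three request types for switch $k$.

| Type | Probability | Bundle |
|---|---|---|
| relay $k$ | $(1+q)/G$ | $G$ units of buffer $k$, and $G(\bar w+w_{ik})$ units of each service $i$ in every pool |
| drain $k$ | $1/G$ | $D$ units of each service in pool $k$ |
| probe $k$ | $q$ | $K$ units of buffer $k$ and of each service in $I_k^-$ |

A relay needs at most one timestep's supply of any pool service. Only its own buffer can therefore block it.

Let $B_k$ be the stock of buffer $k$, let $H_k$ be the smallest stock in pool $k$, and let $S_k$ count the accepted probes of type $k$. Given $\boldsymbol Y(0)$, the simulated state is

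$$\boldsymbol Y(t)=\boldsymbol Y(0)-q^{-1}\sum_k\boldsymbol v_kS_k(t).$$

Call $(\boldsymbol X,\boldsymbol Y)$ *consistent* if all buffers are congruent modulo $G$ and, within each pool,

$$X_i-qK\boldsymbol\ell_i^\top\boldsymbol Y-\sum_kw_{ik}B_k \tag{4}$$

does not depend on $i$. The zero state is consistent.

### 4.2. *Basic properties*

**Lemma 1.** *Every policy preserves consistency. In a consistent state,*

$$\min_{i\in I_k^+}X_i-\min_{i\in I_k^-}X_i=\varrho qKF_k(\boldsymbol Y)+O\big(\max_{k'}B_{k'}\big). \tag{5}$$

*Proof.* Since $\sum_k\boldsymbol v_k=\boldsymbol 0$, we have $\sum_kw_{ik}=b_i-b_0$. Replenishment therefore changes (4) by $b_0$. An accepted relay changes it by $-G\bar w$, and a drain changes it by $-D$ throughout one pool. Probe $k$ changes it by $-K\mathbb I(i\in I_k^-)+K\boldsymbol\ell_i^\top\boldsymbol v_k+Kw_{ik}=0$. Buffers are consumed in multiples of $G$. Taking minima gives (5). □

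A large positive guard thus places the scarcest service of pool $k$ in $I_k^-$, where it usually blocks the probe. A large negative guard leaves only the buffer to block it.

Call a buffer *free* if it accepts every relay and probe of its own for which it has stock. All free buffers have the same law, so their contributions to $\boldsymbol Y$ cancel in expectation. This cancellation produces the exact zero in (3). The next lemma compares a real buffer with a free one.

**Lemma 2.** *Let buffers $B$ and $B'$ be congruent modulo $G$ and see the same arrivals. Suppose that $B'$ is free, while $B$ accepts all its feasible relays and any subset of its feasible probes. Their probe counts satisfy*

$$S(s,t]\le S'(s,t]+\lceil (B(s)-B'(s))^+/K\rceil .$$

**Proposition 1.** *For every $C_1$ there is $C_0$ with the following property, where $\eta(t)=C_0(N+t)^{4/5}$. Run Greedy from a consistent state, and fix a point $\boldsymbol y_0$. Suppose that $\|\boldsymbol Y(0)-\boldsymbol y_0\|$ and all $B_k(0),H_k(0)$ are at most $C_1N^{3/5}$. With probability tending to one as $N\to\infty$, uniformly over these choices, there is an $\eta$-trajectory $\boldsymbol y$ from $\boldsymbol y_0$ such that, for all $k$ and all integers $0\le s\le t$:*

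*(a) $\|\boldsymbol Y(t)-\boldsymbol y(t)\|$, $B_k(t)$ and $H_k(t)$ are at most $\eta(t)$;*

*(b) if $F_k(\boldsymbol y)<-\eta$ on $[s,t]$, then $S_k(s,t]\ge(1-\theta)q(t-s)-\eta(t)$;*

*(c) if $F_k(\boldsymbol y)>\eta$ on $[s,t]$, then $S_k(s,t]\le\theta q(t-s)+\eta(t)$.*

*Both $C_0$ and the rate of convergence are computable.*

### 4.3. *Encoding a machine*

A Turing machine is *mortal* if it halts from every state and every two-way infinite tape. Mortality is undecidable (Appendix A.3).

A *stack machine* acts on triples of finite or infinite words. A rule $(\mathsf u_1,\mathsf u_2,\mathsf u_3)\to(\mathsf w_1,\mathsf w_2,\mathsf w_3)$ applies when each finite word $\mathsf u_h$ is a prefix of stack $h$, and it replaces that prefix by the finite word $\mathsf w_h$. There are finitely many rules, and at most one applies to any configuration. We keep the control state as the top letter of stack 3. The machine is *bounded* if the lengths of its runs, from all configurations, have a common finite bound.

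**Lemma 3.** *From a Turing machine one can compute a stack machine and a finite configuration $\gamma_0$. If the Turing machine is mortal, the stack machine is bounded. Otherwise its run from $\gamma_0$ is infinite.*

Number the alphabet $1,\dots,|\Sigma|$. Put $\beta=2|\Sigma|+1$ and $\psi_\sigma(x)=(2\sigma-1+x)/\beta$. For a word, let $\psi_{\sigma_1\cdots\sigma_n}=\psi_{\sigma_1}\circ\dots\circ\psi_{\sigma_n}$. The *code* of a finite configuration $\gamma=(\gamma^1,\gamma^2,\gamma^3)$ is

$$\hat\gamma=\big(1,\ 1,\ \psi_{\gamma^1}(\tfrac12),\ \psi_{\gamma^2}(\tfrac12),\ \psi_{\gamma^3}(\tfrac12)\big).$$

Let $\omega\ge1$ bound the word lengths in the rules. Put $\Lambda=(2\beta^\omega)^5$ and $N_n=N\Lambda^n$.

**Lemma 4.** *From a stack machine one can compute a PL map $\Phi:\mathbb R^5\to\mathbb R^5$ with two properties.*

*(a) If the machine is bounded, some iterate of $\Phi$ is identically zero.*

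*(b) Let $\gamma_0,\gamma_1,\dots$ be an infinite run of finite configurations. Let a finite or infinite sequence satisfy $\boldsymbol\zeta_0=N\hat\gamma_0$ and $\|\boldsymbol\zeta_{n+1}-\Phi(\boldsymbol\zeta_n)\|\le C_2N_n^{4/5}$. For large $N$, uniformly in $n$,*
$$\boldsymbol\zeta_n/N_n=\hat\gamma_n+O(N^{-1/5}).$$

We iterate $\Phi$ with a switching system on $\mathbb R^{12}$. Its state is $\boldsymbol y=(\boldsymbol c,\boldsymbol z)$, where $\boldsymbol c\in\mathbb R^2$ is a clock and $\boldsymbol z=(\boldsymbol z^1,\boldsymbol z^2)$ consists of two registers in $\mathbb R^5$. Choose an integer $L\ge1$ with $\|\Phi(\boldsymbol\zeta)\|\le L\|\boldsymbol\zeta\|$, and put $\Gamma=8000L$.

Each register coordinate $z_i$ has a target $g_i$ and a phase $\phi_i$.

- Register $\boldsymbol z^2$ has target $\Phi(\boldsymbol z^1)$ and phase $\min\{-c_1,c_2\}$.
- Register $\boldsymbol z^1$ has target $\boldsymbol z^2$ and phase $\min\{-c_1,-c_2\}$.

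Table 2 lists the 27 switches. There $\boldsymbol e_x$ is the unit vector of coordinate $x$.

**Table 2.** The switching system.

| Switch | Direction | Guard |
|---|---|---|
| rotation | $\boldsymbol e_{c_2}$ | $c_1$ |
| rotation | $-\boldsymbol e_{c_1}$ | $c_2$ |
| rotation | $-\boldsymbol e_{c_2}$ | $-c_1$ |
| rotation | $\boldsymbol e_{c_1}$ | $-c_2$ |
| brake | $31\boldsymbol e_{c_2}$ | $\min\{c_1,-c_2\}$ |
| booster | $2\Gamma\boldsymbol e_{c_2}$ | $\min\{c_1,c_2,\Gamma\Vert\boldsymbol z\Vert-c_2\}$ |
| data, $i\in[10]$, $\sigma=\pm1$ | $8\Gamma\sigma\boldsymbol e_{z_i}$ | $\max\{-\sigma z_i-\Vert\boldsymbol c\Vert,\ \min\{\phi_i,\ \sigma(g_i-z_i),\ \Vert\boldsymbol c\Vert-\sigma z_i\}\}$ |
| balance | $-(31+2\Gamma)\boldsymbol e_{c_2}$ | $-\Vert\boldsymbol y\Vert$ |

The clock turns anticlockwise. The brake shrinks it on each turn, and the booster keeps it large relative to the data. A state is *ready with amplitude $M>0$* if $\boldsymbol c=(0,M)$ and $\Gamma\|\boldsymbol z\|\le2M$.

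**Lemma 5.** *There is $\kappa>0$ with the following property. Let $\boldsymbol y$ be an $\eta$-trajectory on $[0,8M]$, with constant $0\le\eta\le\kappa M$, that starts ready with amplitude $M$. It completes a turn at a time $t'\in[M/2,8M]$, with $\|\boldsymbol c\|\ge M/1000$ until then. At $t'$ it is ready with an amplitude $M'$, both registers equal $\Phi(\boldsymbol z^1(0))+O(\eta)$, and*

$$\Gamma\|\boldsymbol z(t')\|-O(\eta)\le M'\le M/2+\Gamma\|\boldsymbol z(t')\|+O(\eta). \tag{6}$$

**Proposition 2.** *(a) If the stack machine is bounded, there is $T_0$ such that every $0$-trajectory vanishes for $t\ge T_0\|\boldsymbol y(0)\|$.*

*(b) Suppose the run from a finite configuration $\gamma_0$ is infinite. Put $\boldsymbol y^*=(0,\Gamma,\hat\gamma_0,\hat\gamma_0)$ and $\eta(t)=C_0(N+t)^{4/5}$. For large $N$, every $\eta$-trajectory from $N\boldsymbol y^*$ makes infinitely many turns. Their starting times $t_n$ satisfy*

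$$N+t_n=\Theta(N_n),\qquad \boldsymbol z^1(t_n)/N_n=\hat\gamma_n+O(N^{-1/5}),$$

*and $\|\boldsymbol y(t)\|\ge\kappa(N+t)$ for all $t$. The constants and the threshold for $N$ in (b) are computable.*

Part (a) covers every starting point, including those that encode no configuration. This is needed because random arrivals can drive the inventory to such points.

### 4.4. *Undecidability of regret*

**Theorem 1.** *From a Turing machine one can compute an instance with $J=108$, $\boldsymbol C=\boldsymbol 0$, constant replenishment and $r_j=\|\boldsymbol a_j\|_1$, such that:*

*(a) if the machine is mortal, Greedy and DPOL$^{\ge}$ have bounded regret;*

*(b) otherwise, Greedy, DPOL$^{\ge}$ and every fixed-admission policy have linear regret.*

*In both cases some online policy has bounded regret, and DPOL has bounded expected revenue.*

*Consequently, sub-linear regret is undecidable for Greedy and for DPOL$^{\ge}$. It is also undecidable whether some fixed price vector, with ties accepted, has sub-linear regret.*

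The last assertion holds because Greedy is here the fixed-price policy with $\boldsymbol p=\boldsymbol 1$. All request types tie at this optimal dual price, so the instances lie outside the complementarity assumption of Hu et al. (2024).

**Remark 1.** Replenishment is the source of the difficulty. If $\boldsymbol b=\boldsymbol 0$ and $\boldsymbol C$ is proportional to $T$, each service runs low at most once, and only boundedly many accepted requests use it afterwards. The revenue rate of a fixed-admission policy is then found by following at most $I+1$ linear phases.

**Remark 2.** Among instances on which Greedy has bounded regret, no computable function of the instance bounds that regret. Indeed, $Regret_T$ is computable for each $T$, so a violation of such a bound would confirm immortality. Mortality can also be confirmed by a finite search. Running both searches would decide it.

## 5. Performance Comparisons

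### 5.1. *DPOL against Greedy*

**Corollary 1.** *For instances with $J=110$, $\boldsymbol C=\boldsymbol 0$ and constant replenishment, it is undecidable whether the expected revenue of DPOL minus that of Greedy stays bounded or grows linearly in $T$.*

### 5.2. *Greedy against the offline benchmark*

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is one platform, with $J=84$, positive rewards and constant replenishment, on which Greedy has the following properties.*

*(a) From any Turing machine one can compute an initial inventory such that $\liminf_TShare_T\ge1-\varepsilon$ if the machine halts on the blank tape, and $\limsup_TShare_T\le\varepsilon$ otherwise.*

*(b) For some initial inventory, $\liminf_TShare_T\le\varepsilon$ and $\limsup_TShare_T\ge1-\varepsilon$.*

Thus a finite initial stock, which is negligible against the cumulative supply, can decide almost all of the long-run revenue.

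## 6. Conclusion

Under replenishment, the in-stock test can simulate any computation. There is therefore no computable characterisation of the instances on which Greedy, tie-accepting dual-price learning or some fixed price has sub-linear regret. There is also no general method that approximates Greedy's long-run revenue.

Our instances are finely tuned and use large multi-unit bundles. We do not know whether the same conclusions hold for 0/1 bundles or under generic perturbations of the arrival probabilities.

## Appendix A. Auxiliary results

### A.1. *Concentration*

Let $Z$ be the value at time $t$ of a martingale that starts at zero and has increments bounded by $c$. Then $\mathbb P(|Z|>x)\le2\exp(-x^2/(2c^2t))$. The same bound holds for a centred function of $t$ independent variables if changing one variable changes the function by at most $c$ (McDiarmid 1989).

### A.2. *Drift bounds*

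Let $Z(t)\ge0$ be adapted, with bounded increments and conditional drift at most $-\kappa$ above a fixed level. Then $\sup_t\mathbb EZ(t)\le Z(0)+O(1)$ (Hajek 1982). We also use the following standard multi-step criterion.

**Lemma 6.** *Let $W\ge0$ be a function of a Markov chain, with bounded one-step changes and finite sublevel sets. Suppose that, for integers $c,W_0\ge1$,*
$$\mathbb E\big[W(c\lceil W(0)\rceil)^2\big]\le W(0)^2/4$$
*from every state with $W(0)>W_0$. Then $\sup_t\mathbb EW(t)=O(1+W(0))$.*

*Proof.* Let $\tau$ be the first positive time at which $W\le W_0$. Sample the chain after successive intervals of length $c\lceil W\rceil$, and replace all samples by zero from the first one that is at most $W_0$. The $n$th sample has $L^2$ norm at most $2^{-n}W(0)$. Minkowski's inequality gives $\mathbb E\tau^2=O((1+W(0))^2)$. For $W(0)\le W_0$, the same follows after one step.

Decomposing at the last visit to $\{W\le W_0\}$ gives

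$$\mathbb EW(t)\le W(0)+O(\mathbb E\tau)+\sum_{x:W(x)\le W_0}\ \sum_{h\ge0}O(1+h)\,\mathbb P_x(\tau>h).$$

The double sum is finite because each $\mathbb E_x\tau^2$ is finite. □

### A.3. *Hooper's theorem*

No algorithm decides whether a given Turing machine is mortal (Hooper 1966). By compactness of the space of configurations, with the head at the origin, a mortal machine halts within a common number of steps from all configurations.

## Appendix B. Proofs

### B.1. *Proof of Lemma 2*

*Proof.* Let $R$ be the right side minus the left side of the claimed inequality. At time $s$ we have $R\ge0$ and $B-B'\le KR$. Only a request accepted by exactly one buffer affects these inequalities.

- A relay accepted only by $B$ decreases $B-B'$.
- If a relay is accepted only by $B'$, then $B<B'$ beforehand. Congruence gives $B-B'\le-G$, so $B-B'\le0$ afterwards.
- A probe accepted only by $B'$ increases both $B-B'$ and $KR$ by $K$.
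- If a probe is accepted only by $B$, then $B>B'$ beforehand, so $R\ge1$. Both $B-B'$ and $KR$ decrease by $K$.

Both inequalities therefore persist. □

### B.2. *Proof of Proposition 1*

*Proof.* Put $e(t)=(N+t)^{3/5}$. For each $k$, let $B_k'$ be a free buffer that sees the same arrivals and starts at the common residue of the buffers modulo $G$. Let $S_k'$ be its probe count. Changing one arrival changes the count at that timestep by at most one and the buffer by at most $K$. By Lemma 2, it changes $S_k'(t)$ by at most two.

Below we replace finitely many sums of bounded terms by the sums of their conditional means. Apply A.1 and a union bound over $t$. Outside an event of probability $\sum_tO(\exp(-\kappa(N+t)^{1/5}))=o(1)$, all the resulting martingales and all $S_k'(t)-\mathbb ES_k'(t)$ have modulus at most $e(t)$ for every $t$. We work outside that event and omit the index $k$ where possible.

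*Step 1: buffers and pool minima stay small.* Put

$$\Delta_t^B=1-G\,\mathbb I(\text{relay $k$ arrives}),\qquad \Delta_t^H=\bar b-D\,\mathbb I(\text{drain $k$ arrives}).$$

Their means are $-q$ and $-\bar b$. A blocked relay leaves $B<G$, and a blocked drain leaves $H<D$. Hence

$$B(t)\le\max\{B(t-1)+\Delta_t^B,\ G\},\qquad H(t)\le\max\{H(t-1)+\Delta_t^H,\ D\}. \tag{B1}$$

The first bound also holds for $B'$. Iterating shows that $B(t)$, $B'(t)$ and $H(t)$ are $O(e(t))$.

*Step 2: the pool minimum is rarely large.* Let $\varphi(x)=\int_0^x\min\{(2u/K)^+,1\}\,du$. This function is non-negative, non-decreasing and 1-Lipschitz. It satisfies $\varphi''\le2/K$ and $\varphi(D)\le D^2/K$. Since $|\Delta^H_\tau|\le D$, (B1) gives

$$\varphi(H(\tau))\le\varphi(H(\tau-1))+\varphi'(H(\tau-1))\Delta_\tau^H+2D^2/K .$$

Sum over $\tau\in(s,t]$, and use $\bar b\ge1$ and $\varphi'=1$ on $[K/2,\infty)$. This yields

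$$\#\{\tau\in(s,t]:H(\tau-1)\ge K/2\}\le\theta(t-s)+O(e(t)). \tag{B2}$$

*Step 3: the free buffer is rarely small.* Let $\chi(x)=(x+G)^2$ on $[-G,K]$, continued to the right by its tangent. It is increasing, convex and $4K$-Lipschitz. Since $|\Delta_\tau^B|\ge1$,

$$\chi(B'(\tau))\ge\chi(B'(\tau-1))+\chi'(B'(\tau-1))\Delta_\tau^B+\mathbb I(B'(\tau-1)<K)-4K^2\,\mathbb I(\text{probe $k$ arrives}).$$

On summing, the number of $\tau\in(s,t]$ with $B'(\tau-1)<K$ is at most $8K^2q(t-s)+O(e(t))$. Since $8K^2q=\theta$,

$$(1-\theta)q(t-s)-O(e(t))\le S'(s,t]\le q(t-s)+O(e(t)). \tag{B3}$$

*Step 4: probe counts.* For a large constant $C_3$, call switch $k$ *on* at $\tau$ if $F_k(\boldsymbol Y(\tau))>C_3e(\tau)$, and *off* if $F_k(\boldsymbol Y(\tau))<-C_3e(\tau)$. Put $U=S'-S$. Lemma 2 and (B3) always give

$$-O(e(t))\le U(s,t]\le q(t-s)+O(e(t)).$$

Suppose the switch is off throughout $[s,t]$. By (5), every service in $I_k^-$ has stock at least $K$. The real buffer is then free, and Lemma 2 applies in both directions. Thus

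$$|U(s,t]|=O(e(t)). \tag{B4}$$

Suppose the switch is on throughout $[s,t]$. By (5), the pool minimum lies in $I_k^-$. Accepting a probe at $\tau$ then requires $H(\tau-1)\ge K-\bar b\ge K/2$. By (B2) and (B3),

$$S(s,t]\le\theta q(t-s)+O(e(t)),\qquad U(s,t]\ge\tfrac12q(t-s)-O(e(t)). \tag{B5}$$

*Step 5: the trajectory.* The means $\mathbb ES_k'(t)$ do not depend on $k$, and $\sum_k\boldsymbol v_k=\boldsymbol 0$. Therefore

$$\boldsymbol Y(t)=\boldsymbol y_0+q^{-1}\sum_k\boldsymbol v_kU_k(t)+O(e(t)).$$

Cut time into blocks, where a block starting at $s$ has length $\lceil(N+s)^{4/5}\rceil$. On each block choose a constant $u_k\in[0,1]$. Take $u_k\ge1/2$ if the switch is on throughout the block, and $u_k=0$ if it is off throughout. By Step 4, we can make $u_k$ times the block length differ from the increment of $U_k/q$ by $O(e(s))$.

Let $\dot{\boldsymbol y}=\sum_ku_k\boldsymbol v_k$ with $\boldsymbol y(0)=\boldsymbol y_0$. There are $O((N+t)^{1/5})$ blocks up to time $t$, so $\|\boldsymbol Y(t)-\boldsymbol y(t)\|=O((N+t)^{4/5})$. The variation of $\boldsymbol y$ within a block has the same order.

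For large $C_0$, the inequality $F_k(\boldsymbol y(t))>\eta(t)$ therefore forces the switch to be on throughout the block containing $t$. Likewise, $F_k(\boldsymbol y(t))<-\eta(t)$ forces it to be off. Thus $\boldsymbol y$ is an $\eta$-trajectory and (a) holds. Parts (b) and (c) follow from (B3)–(B5). All constants used are computable from the stated data. □

### B.3. *Proof of Lemma 3*

*Proof.* First define a non-deterministic machine $\mathcal N$ with two stacks. They hold the two halves of the tape and may contain an extra letter $\#$. There are three kinds of move.

1. From a new start state, enter any state of the Turing machine.
2. If a stack has $\#$ on top, push any tape letter onto it.
3. If both stacks have tape letters on top, perform one Turing step.

Each move is given by one of finitely many injective rules that replace the state and stack prefixes.

If the Turing machine is immortal, $\mathcal N$ has an infinite run from the start state with stacks $(\#,\#)$, obtained by guessing the immortal tape. Conversely, take a run of $\mathcal N$ from any configuration. Its moves of kind 3 form a Turing computation. Each half of that computation's initial tape begins with the tape letters initially on top of the corresponding stack, followed by the letters guessed there. At most three other moves occur consecutively. Thus, for a mortal machine, all runs of $\mathcal N$ have length at most some $n_1$.

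The stack machine searches the runs of $\mathcal N$ depth first. Its state includes a pointer to a rule of $\mathcal N$, and stack 3 holds a history beneath the state.

- If the indicated rule applies, the machine applies it, records its number and resets the pointer.
- If it does not apply, the machine advances the pointer.
- When the pointer has passed all rules, the machine pops a rule number, undoes that rule and points to the following rule.

It halts if a needed letter is missing or the recorded rule cannot be undone. These are deterministic prefix replacements.

Suppose the Turing machine is mortal. Successive undo operations reverse a run of $\mathcal N$, so at most $n_1$ are possible, even with an arbitrary history. Every run of the stack machine is therefore part of a depth-first traversal of a tree of depth at most $n_1$ and bounded degree. Hence the stack machine is bounded.

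Let $\gamma_0$ consist of the start state, the first pointer value, stacks $(\#,\#)$ and an empty history. For an immortal machine the corresponding tree is infinite, so its traversal never ends. □

### B.4. *Proof of Lemma 4*

*Proof.* Write a register as $(\alpha,\boldsymbol\xi)$, where $\boldsymbol\xi=(\xi_0,\dots,\xi_3)$. For a rule $\pi:(\mathsf u_h)\to(\mathsf w_h)$, let the linear map $P_\pi$ keep $\xi_0$ and send $\xi_h$ to

$$\xi_0\psi_{\mathsf w_h}(0)+\beta^{|\mathsf u_h|-|\mathsf w_h|}\big(\xi_h-\xi_0\psi_{\mathsf u_h}(0)\big),\qquad h=1,2,3 .$$

With minima and positive parts taken coordinatewise, define

$$\nu_\pi=\min\Big\{\alpha,\ \beta^{\omega+1}\min_{h\in[3]}\min\{\xi_h-\xi_0\psi_{\mathsf u_h}(0),\ \xi_0\psi_{\mathsf u_h}(1)-\xi_h\}\Big\},$$

$$\Phi(\alpha,\boldsymbol\xi)=\Lambda\sum_\pi\Big(\min\{\xi_0,\ 4\nu_\pi-\xi_0\}^+,\ \ \min\{P_\pi\boldsymbol\xi,\ 4\nu_\pi\}^+\Big).$$

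A term with $\nu_\pi\le0$ vanishes. If $\nu_\pi>0$, then $\xi_0>0$ and $\xi_h/\xi_0\in\psi_{\mathsf u_h}((0,1))$ for each $h$. The entries of $P_\pi\boldsymbol\xi$ then lie in $(0,\xi_0]$.

For two distinct rules, determinism gives a stack on which neither left-hand word is a prefix of the other. The corresponding intervals are disjoint, so at most one $\nu_\pi$ is positive. Three facts follow.

(i) If $\alpha\le0$, then $\Phi=\boldsymbol 0$.

(ii) If the first coordinate of $\Phi$ is positive, then $\nu_\pi>\xi_0/4>0$ for some $\pi$, and the other coordinates equal $\Lambda P_\pi\boldsymbol\xi$.

(iii) If $\nu_\pi\ge\xi_0/2>0$, then $\Phi=\Lambda(\xi_0,P_\pi\boldsymbol\xi)$.

*Part (a).* Assign a finite or infinite word to each point of $(0,1)$. The word is empty if the point lies in no $\psi_\sigma((0,1))$. For $x\in(0,1)$, the word of $\psi_\sigma(x)$ is $\sigma$ followed by the word of $x$. In case (ii), $\Phi$ applies rule $\pi$ to the words of the ratios $\xi_h/\xi_0$.

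If $\Phi^{n+1}(\boldsymbol\zeta)\ne\boldsymbol 0$, then (i) shows that $\Phi(\boldsymbol\zeta),\dots,\Phi^n(\boldsymbol\zeta)$ have positive first coordinates. By (ii), the machine has a run of length $n$. For a bounded machine this is impossible once $n$ is large.

*Part (b).* For every finite word, $\psi_{\mathsf w}(1/2)\in[1/\beta,1-1/\beta]$. Thus $\nu_\pi=1$ at $\hat\gamma_n$ for the rule that applies to $\gamma_n$. Fact (iii) consequently holds in a ball around $\hat\gamma_n$ whose radius does not depend on $n$.

Write $\boldsymbol\zeta_n/N_n=(\alpha_n,\boldsymbol\xi_n)$ and $d_n=C_2N_n^{-1/5}$. Assume inductively that the normalised iterates up to $n$ lie in these balls. Then $|\alpha_{n+1}-1|$ and $|\xi_{n+1,0}-1|$ are at most $\sum_{i\le n}d_i=O(N^{-1/5})$.

For a stack $h$, put $E_n=\xi_{n,h}-\xi_{n,0}\psi_{\gamma_n^h}(1/2)$. The definition of $P_\pi$ gives

$$|E_{n+1}|\le\beta^{|\gamma_n^h|-|\gamma_{n+1}^h|}|E_n|+2d_n .$$

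We have $E_0=0$, $|\gamma_i^h|\le|\gamma_0^h|+\omega i$ and $\Lambda^{1/5}=2\beta^\omega$. Hence

$$|E_{n+1}|\le2\sum_{i\le n}\beta^{|\gamma_{i+1}^h|}d_i\le2C_2\beta^{|\gamma_0^h|+\omega}N^{-1/5}\sum_{i\ge0}2^{-i}.$$

For large $N$ the next iterate lies in its ball, which completes the induction. □

### B.5. *Proof of Lemma 5*

*Proof. The clock.* Consider a passage through one quadrant. It starts on an axis at a distance $\rho$ from the origin, with $\eta/\rho$ small. Call the coordinate that starts at zero *rising*, and the other *falling*.

While the falling coordinate has modulus above $\eta$, the rising one moves into the next quadrant at speed at least $1/2$. While the rising coordinate has modulus above $\eta$, the falling one moves towards zero at speed at least $1/2$. All speeds are bounded, and the balance switch is inactive while $\|\boldsymbol c\|>\eta$. The passage therefore consists of two *end intervals*, each of length at most $2\eta$, and a middle interval on which $|c_1|,|c_2|>\eta$. Every coordinate moves by $O(\eta)$ in the end intervals.

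In the middle interval both clock speeds lie in $[1/2,1]$, with two exceptions. In the fourth quadrant the brake makes the falling speed lie in $[16,32]$. In the first quadrant the booster may increase the rising speed. Up to $O(\eta)$, this gives the following bounds.

| Quadrant | Entry distance $\rho$ | Duration | Lower bound on $\Vert\boldsymbol c\Vert$ |
|---|---|---|---|
| second | $M$ | $[\rho,2\rho]$ | $\rho/3$ |
| third | $[M/2,2M]$ | $[\rho,2\rho]$ | $\rho/3$ |
| fourth | $[M/4,4M]$ | $[\rho/32,\rho/16]$ | $\rho/65$ |
| first | $[M/256,M/4]$ | $[\rho,2\rho]$ | $\rho/3$ |

For small $\kappa$, it follows that $t'\in[M/2,8M]$ and $\|\boldsymbol c\|\ge M/1000$.

*The registers.* Both $\|\boldsymbol z(0)\|$ and $\|\Phi(\boldsymbol z^1(0))\|$ are at most $M/4000$. As long as $\|\boldsymbol z\|\le M/2000$, a data guard imposes the same conditions in (3) as $\min\{\phi_i,\sigma(g_i-z_i)\}$.

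Outside the end intervals, $\boldsymbol z^2$ therefore moves only in the second quadrant and $\boldsymbol z^1$ only in the third. During such a middle interval the target is constant. Each coordinate farther than $\eta$ from its target approaches it at speed at least $4\Gamma$. The available time is at least $M/2-O(\eta)$, which suffices.

Thus first $\boldsymbol z^2$, and then $\boldsymbol z^1$, reaches $\Phi(\boldsymbol z^1(0))+O(\eta)$ and stays there. Each coordinate remains within $O(\eta)$ of the interval between its old and new values. So the bound $\|\boldsymbol z\|\le M/2000$ is never violated.

*The new amplitude.* In the first quadrant, $\|\boldsymbol z\|=\|\boldsymbol z(t')\|+O(\eta)$. In its middle interval, $c_2$ rises at speed at least $\Gamma$ while $c_2<\Gamma\|\boldsymbol z\|-\eta$. It rises at speed at most 1 while $c_2>\Gamma\|\boldsymbol z\|+\eta$. The passage lasts between $M/256-O(\eta)>\|\boldsymbol z\|$ and $M/2+O(\eta)$. This proves (6).

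Finally, $M'\ge M/1000$, so $\Gamma\|\boldsymbol z(t')\|\le M'+O(\eta)\le2M'$ for small $\kappa$. The new state is ready. □

### B.6. *Proof of Proposition 2*

*Proof. Part (a).* The clock always has speed at most $3\Gamma$. If $|z_i|>\|\boldsymbol c\|$, the inward data switch is active and the outward one is inactive. Then $|z_i|-\|\boldsymbol c\|$ decreases at rate at least $\Gamma$. Hence $\|\boldsymbol z\|\le\|\boldsymbol c\|$ from time $\|\boldsymbol y(0)\|$ onwards.

If the clock is zero at that time, so is $\boldsymbol y$. Otherwise the speed bounds in B.5 bring the clock to a point $(\rho,0)$, with $\rho>0$, in further time $O(\|\boldsymbol y(0)\|)$. There $\|\boldsymbol z\|\le\rho$.

In the open first quadrant every phase is negative, so no $|z_i|$ increases. The passage lasts at least $\rho$. The coordinate $c_2$ increases throughout, at speed at least $\Gamma$ while $c_2<\Gamma\|\boldsymbol z\|$. The state at the end of the passage is therefore ready.

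By Lemma 5 with $\eta=0$, each later turn applies $\Phi$ exactly. By Lemma 4(a), both registers vanish after a bounded number of turns. From then on, (6) shows that the amplitude at least halves at each turn. The durations are summable, so every $0$-trajectory reaches zero within time $T_0\|\boldsymbol y(0)\|$ for a constant $T_0$.

It remains to show that it stays there. Suppose $\boldsymbol y(t)\ne\boldsymbol 0$ at a later time, and let $s$ be the last zero before $t$. Restarted just after $s$, the trajectory has arbitrarily small norm. It must then reach zero again before $t$, which is a contradiction.

*Part (b).* We show inductively that the state at $t_n$ is ready with amplitude $M_n\in[\Gamma N_n/2,\ 4\Gamma N_n]$. This holds at $t_0=0$.

If it holds up to $n$, then $t_n+8M_n\le64\Gamma N_n$. The tolerance during the next turn is thus $O(N_n^{4/5})$, and Lemma 5 applies for large $N$. The values $\boldsymbol z^1(t_i)$, for $i\le n+1$, satisfy the hypothesis of Lemma 4(b) with a constant independent of $n$. Both registers at $t_{n+1}$ therefore equal $N_{n+1}(\hat\gamma_{n+1}+O(N^{-1/5}))$. Since $\|\hat\gamma_{n+1}\|=1$, (6) gives the required range for $M_{n+1}$.

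The remaining claims follow from $t_{n+1}-t_n\ge M_n/2$ and from $\|\boldsymbol c\|\ge M_n/1000$ during the turn. All constants in this part come from the explicit estimates in B.4 and B.5, so they are computable. □

### B.7. *Proof of Theorem 1*

*Proof.* Apply Lemma 3, form the system in Table 2, and build the platform of Section 4.1 with $\theta=1/4$. Call this part the *core*.

Put $\delta=q^K/(2K)$. For each $k$, add a *tally* service that receives one unit per timestep, and let probe $k$ also use one unit of it. Add a *clearing* request, of probability $(1-\delta)/G$, that uses only $G$ units of this tally. A tally never blocks a probe, so Greedy's dynamics on the core are unchanged.

There are $4\cdot27=108$ request types, with total probability at most $1/2$. Set $r_j=\|\boldsymbol a_j\|_1$, $\boldsymbol C=\boldsymbol 0$ and $\boldsymbol Y(0)=\boldsymbol 0$.

*Step 1: regret equals unsold stock.* Define the rates

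$$\mu_{\rm probe}=\frac q2,\quad \mu_{\rm relay}=\frac{1-Kq/2}{G},\quad \mu_{\rm drain}=\frac{b_0-m\bar w(1-Kq/2)}{D},\quad \mu_{\rm clearing}=\frac{1-q/2}{G}.$$

Direct substitution, using $\sum_kw_{ik}=b_i-b_0$, gives $\sum_j\mu_j\boldsymbol a_j=\boldsymbol b$ and $0<\mu_j<\lambda_j$.

Consider the policy that accepts type $j$ at time $t$ whenever its accepted count would remain at most $\mu_jt$. It is always feasible. By Hajek's bound, each shortfall from $\mu_jt$ has bounded mean. Its expected revenue is thus $T\|\boldsymbol b\|_1-O(1)$.

Every policy earns exactly $T\|\boldsymbol b\|_1-\|\boldsymbol X(T)\|_1$. So the policy just described has bounded regret, and for every policy

$$Regret_T=\mathbb E\|\boldsymbol X(T)\|_1+O(1). \tag{B6}$$

*Step 2: the learned prices.* Call $t$ *regular* if $Q_j(t)>\mu_jt$ for all $j$. By A.1, $t$ is irregular with probability $O(\exp(-\kappa t))$. The objective (2) equals

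$$t\sum_j\mu_jr_j+\sum_j\Big[Q_j(t)(r_j-\boldsymbol a_j^\top\boldsymbol p)^+-t\mu_j(r_j-\boldsymbol a_j^\top\boldsymbol p)\Big].$$

At a regular time each bracket is non-negative and vanishes only at a tie. All brackets vanish at $\boldsymbol p=\boldsymbol 1$, so every minimiser ties every type. At regular times DPOL therefore rejects, and DPOL$^{\ge}$ acts as Greedy. In particular, DPOL has bounded expected revenue.

*Step 3: the mortal case.* Consider Greedy on consistent core states with $\boldsymbol Y\in q^{-1}\mathbb Z^{12}$. Put $W=\|\boldsymbol X\|+\|\boldsymbol Y\|$, counting only core services, and start with $\lceil W\rceil=N$.

By (B1) and A.1, all $B_k$ and $H_k$ are $O(N^{3/5})$ at time $\lceil N/q\rceil$, with probability $1-o(1)$. At that time $\|\boldsymbol Y\|=O(N)$. Apply Proposition 1 from there, with $\boldsymbol y_0=\boldsymbol Y$, and rescale its trajectory to $\boldsymbol y(Nt)/N$.

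These paths are uniformly Lipschitz and start in a bounded set. Their tolerances tend to zero on bounded intervals. Along a subsequence of any sequence with $N\to\infty$, the paths converge locally uniformly and the rates $u_k$ converge weakly. The limit is a $0$-trajectory, because the guards are continuous and the constraints in (3) are closed intervals. By Proposition 2(a), it vanishes after a fixed time.

Consistency gives $W=O(\|\boldsymbol Y\|+\max_kB_k+\max_kH_k)$. For a suitable integer $c$, it follows that $W(cN)/N\to0$ in probability, uniformly over the starting states. This ratio is bounded, so Lemma 6 applies.

Next consider a tally. If $K$ consecutive arrivals are all probe $k$, Greedy accepts at least one, since every service gains at least one unit per timestep. From any state, the expected number of these probes accepted in $K$ steps is therefore at least $q^K=2K\delta$. When the tally is at least $GK$, no clearing request is blocked during those steps. Its $K$-step drift is then at most $K\delta-2K\delta<0$, and Hajek's bound applies.

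Together, these bounds show that Greedy, started from any state reachable by any policy at time $s$, has expected total stock $O(1+s)$ at all later times. Taking $s=0$ in (B6) gives bounded regret for Greedy.

For DPOL$^{\ge}$, decompose according to the last irregular time $s\le T$, noting that $0$ is irregular. On that event the policy coincides up to $T$ with the one that switches to Greedy after $s$. Hence

$$\mathbb E\|\boldsymbol X(T)\|_1\le\sum_{s\ge0}\mathbb P(s\text{ is irregular})\,O(1+s)=O(1).$$

*Step 4: policies that exclude a type.* In each of the following cases, some service is consumed at an expected rate below its supply.

- Without probe $k$, its tally is consumed at rate at most $1-\delta$.
- Without clearing request $k$, its tally is consumed at rate at most $q$.
- Without relay $k$, its buffer is consumed at rate at most $Kq<1$.
- Without drain $k$, a service in $I_k^+$ is consumed at rate at most $4m\bar w<b_0$.

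By (B6), every fixed-admission policy other than Greedy has linear regret.

*Step 5: the immortal case.* We construct a finite arrival sequence that starts the computation. It consists of *rounds*, each specified by numbers $h_k\in\{1,2\}$.

In a round, for each $k$, repeat the following $h_k$ times: $K-1$ empty timesteps, then probe $k$. After that, present all $3m$ other types in cyclic order $K$ times. A round lasts at most $5mK=GK/2$ timesteps. Each probe has frequency at least $1/(5mK)>q$, and each other type has frequency at least $2/G$.

After a bounded number of rounds every timestep is therefore regular, and DPOL$^{\ge}$ acts as Greedy. From then on, each presented probe is accepted, because $K$ units of every service have accumulated. The sums of $\Delta^B$ and of $\Delta^H$ over a round are negative. By (B1), all $B_k$ and $H_k$ stay below a constant independent of the number of rounds.

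Each such round changes $\boldsymbol Y$ by $-q^{-1}\sum_k(h_k-1)\boldsymbol v_k$. Since $\sum_k\boldsymbol v_k=\boldsymbol 0$, this can be made $\boldsymbol 0$ or $\pm q^{-1}\boldsymbol v_k$ for any $k$. The directions span $\mathbb R^{12}$. For every $N$, some sequence of at least $N$ rounds thus brings $\boldsymbol Y$ within $O(1)$ of $N\boldsymbol y^*$, under both policies. At its end, $Q_j(t)-\mu_jt\ge\kappa N$ for every $j$.

This sequence has positive probability. Condition on it and restart time at its end. Since $\lambda_j>\mu_j$, A.1 shows that all later timesteps are regular with probability $1-o(1)$ as $N\to\infty$. Fix a large $N$. By Propositions 1 and 2(b), with positive probability $\|\boldsymbol Y(t)\|\ge\kappa t$ for all large $t$, while all buffers are $o(t)$.

Equation (5) for the balance switch, whose guard is $-\|\boldsymbol y\|$, now gives $\|\boldsymbol X(t)\|_1\ge\kappa t$ for all large $t$ on that event. By Fatou's lemma and (B6), both policies have linear regret. Hooper's theorem completes the proof. □

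### B.8. *Proof of Corollary 1*

*Proof.* Let $\boldsymbol b$ be the supply vector in Theorem 1. Add one service, with one unit of supply per timestep, and two request types that each use only $G$ units of it. A *high* type has probability $1/(2G)$ and reward $4G\|\boldsymbol b\|_1$. A *low* type has probability $3/(2G)$ and reward zero. Problem (2) separates into the old and new parts.

DPOL never accepts a low request. Whenever $GQ_{\rm high}(t)<t$, the new price is zero and a high request is feasible and accepted. This condition fails with exponentially small probability. DPOL therefore earns $2\|\boldsymbol b\|_1T+O(1)$ in expectation on the new part, and $O(1)$ on the old part.

Under Greedy the new stock has bounded mean, by Hajek's bound. So it accepts $T/G+O(1)$ new requests in expectation. The two types have the same bundle, so a quarter of this expectation comes from high requests. Greedy thus earns $\|\boldsymbol b\|_1T+O(1)$ on the new part.

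By (B6), the difference in expected revenue equals Greedy's regret on the old instance, up to $O(1)$. Theorem 1 gives the result. □

### B.9. *Proof of Theorem 2*

*Proof.* Fix a universal Turing machine whose control holds one bit that the simulated program can set and reset. Implement it as a stack machine, and call a configuration *marked* when the bit is set. We only use programs that run forever.

Number the alphabet so that the marked control states are exactly the letters above some $\sigma_0$. The linear form

$$\Psi(\alpha,\boldsymbol\xi)=\frac{2\sigma_0+1/2}{\beta}\,\xi_0-\xi_3$$

is at most $-1/(2\beta)$ on marked codes and at least $1/(2\beta)$ on unmarked codes. Add to Table 2 a 28th switch, with direction $\boldsymbol 0$ and guard

$$F_{28}=\max\big\{\min\{c_2,\Psi(\boldsymbol z^1)\},\ \min\{-c_2,\Psi(\boldsymbol z^2)\}\big\}.$$

It does not affect the trajectories. Build the platform of Section 4.1 with a rational $\theta\in(0,\varepsilon/4]$. It has 84 request types. Give probe 28 the reward $r^*=\lceil1/(\theta q)\rceil$, and give every other type reward 1. The platform does not depend on the program.

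Since $Kq<1$, a policy that accepts only probe 28 loses $O(1)$ of these requests in expectation. Hence

$$qr^*T-O(1)\le\mathbb E[\mathrm{OFF}_T]\le(1+\theta)qr^*T. \tag{B7}$$

Greedy's revenue lies between $r^*S_{28}(T)$ and $r^*S_{28}(T)+\theta qr^*T$.

Given a program with initial configuration $\gamma_0$, take $\boldsymbol Y(0)=N\boldsymbol y^*$ and empty buffers. Give each pool service $i$ the stock $qK\boldsymbol\ell_i^\top\boldsymbol Y(0)$, minus the smallest such value in its pool. This state is consistent and has all $H_k=0$. We can compute an $N$ for which the stocks are integers, Proposition 2(b) applies, and the event in Proposition 1 has probability at least $1-\theta$.

Work on that event and consider turn $n$. By B.5 and Proposition 2(b), outside the eight end intervals one of the following holds.

- We have $c_2>\eta$, and $\boldsymbol z^1$ has relative distance $O(N^{-1/5})$ from $N_n\hat\gamma_n$ or $N_{n+1}\hat\gamma_{n+1}$.
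- We have $c_2<-\eta$, and $\boldsymbol z^2$ has relative distance $O(N^{-1/5})$ from $N_{n+1}\hat\gamma_{n+1}$.

Enlarge $N$ if necessary. Outside the end intervals, $F_{28}<-\eta$ if $\gamma_n$ and $\gamma_{n+1}$ are both marked, and $F_{28}>\eta$ if both are unmarked.

Take horizons $T\to\infty$ for which all $\gamma_n$ with $|n-\log_\Lambda(T/N)|\le h(T)$ have the same mark, where $h(T)\to\infty$. Since $N+t_n=\Theta(N_n)$, the corresponding turns cover all but $o(T)$ of $[0,T]$. There are $O(\log T)$ turns up to $T$, and each contributes an error $O(\eta(T))$ when we apply Proposition 1(b) or (c). The total error is $o(T)$.

In the marked case, $S_{28}(T)\ge(1-\theta-o(1))qT$ on our event. By (B7),

$$Share_T\ge\frac{(1-\theta)^2}{1+\theta}-o(1)\ge1-3\theta-o(1).$$

In the unmarked case, $S_{28}(T)\le(\theta+o(1))qT$ on our event. By concentration of the number of arrivals, its complement contributes at most $(\theta+o(1))qT$ to $\mathbb ES_{28}(T)$. Hence $Share_T\le3\theta+o(1)$.

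For (a), use a program that simulates the given machine with the bit unset and, if that machine halts, sets the bit and idles. The mark is eventually constant, so one of the two estimates holds along all horizons. For (b), use a program that flips the bit after ever longer waits. Each estimate then holds along a subsequence. □
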